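# The exact model reduction of the Vlasov–Poisson–Fokker–Planck system at a positive Knudsen number via a hydrodynamic manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion limit replaces a kinetic equation by an equation for the density, with an error that is a power of the Knudsen number $\varepsilon$. We prove that the Vlasov–Poisson–Fokker–Planck (VPFP) system has a macroscopic model without this error. The system is posed in a smooth bounded domain of any dimension $d$, with specular reflection and a constant background charge. The data may be large, rough and ill-prepared. For each small $\varepsilon>0$ we construct a forward invariant manifold on which the distribution is a Lipschitz function of the density, so that the density solves an exactly closed equation. Every solution approaches a solution on this manifold at the collisional rate $e^{-ct/\varepsilon^2}$. This rate and the number $O(\varepsilon^{-d})$ of macroscopic variables are optimal up to constants. The closure tends to the Poisson–Nernst–Planck (PNP) flux as $\varepsilon\to0$, and neural networks that approximate the reduced dynamics remain accurate for all times. The proof needs no spectral gap condition.

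## 1. Introduction

### 1.1. Motivation: a diagram of exact model reduction

Lee, Jang and Hwang [1] studied the reduction of the VPFP system to the PNP system through a diagram that joins the solutions of both systems to their Deep Neural Network (DNN) approximations. There the reduction takes place only in the limit $\varepsilon\to0$. At a fixed $\varepsilon>0$, a network for the PNP system keeps the modelling error of that system, however well it is trained. We ask whether some other macroscopic model has no modelling error.

This is the invariant manifold form of Hilbert's sixth problem, which goes back to McKean [2]. Gorban and Karlin [3, §1.1] divide it into three questions:

1. Is there an invariant manifold parametrized by the hydrodynamic fields?
2. What equation holds on it?
3. Do kinetic solutions approach it quickly and then follow it?

We answer these questions for the VPFP system at small positive $\varepsilon$ by establishing the following diagram.

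$$
\begin{array}{ccc}
\text{VPFP solution} & \xrightarrow{\ \text{Part III: error } Ce^{-ct/\varepsilon^2}\ } & \text{VPFP solution on }\mathcal M_\varepsilon\\[4pt]
\Big\downarrow\ {\scriptstyle\text{Part I: }\varepsilon\to0} & & \Big\updownarrow\ {\scriptstyle\text{Part II: exact}}\\[4pt]
\text{PNP solution} & \xleftarrow{\qquad\text{Part IV: }\varepsilon\to0\qquad} & \text{closed density equation and its DNN}
\end{array}
$$

### 1.2. Main results, difficulties and our strategy

Let $M$ be the standard Maxwellian and fix an arbitrary $R>1$. We consider all globally neutral data with $0\le f_0\le RM$. The macroscopic variables are the $N\asymp\varepsilon^{-d}$ modes of the density whose wave number is at most $1/\varepsilon$. For $\varepsilon\le\varepsilon_0(\Omega,R)$ we prove the following, with constants independent of $\varepsilon$.

- **Exact closure (Theorem 4.1).** There is a forward invariant manifold $\mathcal M_\varepsilon$ on which $f$ is a Lipschitz function of these $N$ variables.
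- **Tracking (Theorem 5.1).** Every solution satisfies this closure up to $Ce^{-ct/\varepsilon^2}$ for all $t\ge0$. For $t\ge C\varepsilon^2|\log\varepsilon|$, it is within $Ce^{-ct/\varepsilon^2}$ of one exact solution on $\mathcal M_\varepsilon$.
- **Optimality (Theorem 5.2).** No closure in terms of the density has a rate better than $e^{-2t/\varepsilon^2}$. A rate $e^{-ct/\varepsilon^2}$ requires at least $c'\varepsilon^{-d}$ continuous observables of any kind.
- **Diffusion limit and networks (Theorems 6.1 and 6.2).** The exact flux converges to the PNP flux. Networks that approximate the reduced time step reproduce the kinetic solution uniformly in time.

There are three difficulties. First, the usual construction of an inertial manifold needs a spectral gap that dominates the nonlinearity. At the spectral level $\lambda$ the electric drift has size $C(R)\sqrt\lambda$, and gaps of this size are not available for large data. Second, the linear operator is not self-adjoint, and the boundary excludes Fourier analysis. Third, any truncation of the nonlinearity has to be removed from the limiting solutions at the end.

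Our main tool is an indefinite quadratic form $Q_\mu$, built from the resolvent and the reversal $v\mapsto-v$. It separates decay rates below $\mu$ from those above $\mu$, for all $\mu$ up to $c\varepsilon^{-2}$. Its positive cone is preserved along differences of solutions if $\mu$ is allowed to grow according to $\mu'/\mu\sim a^2$, where $a$ is the local Lipschitz constant of the nonlinearity. We truncate the equation so that $\int a^2\,dt$ is bounded on every trajectory. Then $\mu$ changes only by a bounded factor, and this replaces the gap. The same inequality gives a Carleman estimate, from which tracking follows by duality and Brouwer's theorem.

### 1.3. The Vlasov–Poisson–Fokker–Planck equation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be smooth, bounded and connected. The VPFP system is

$$
\begin{gathered}
\varepsilon^2\partial_tf+\varepsilon v\cdot\nabla_xf+\varepsilon E\cdot\nabla_vf=\nabla_v\cdot(vf+\nabla_vf),\\
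E=-\nabla\Phi,\qquad-\Delta\Phi=\int_{\mathbb R^d}f\,dv-1 .
\end{gathered}\tag{1.1}
$$

Any positive constant background reduces to $1$ by scaling. The case $\Omega=(-1,1)$ is the one simulated in [1].

### 1.4. The Poisson–Nernst–Planck equation

The limit system is

$$
\partial_t\rho+\nabla\cdot j=0,\qquad j=-\nabla\rho+\rho E,\qquad E=-\nabla\Phi,\qquad-\Delta\Phi=\rho-1.\tag{1.2}
$$

With the boundary conditions below, a datum $0\le\rho_0\le R$ of mean one has a global solution; see [4] for the local theory. Indeed, the maximum principle for $\partial_t\rho-\Delta\rho+E\cdot\nabla\rho=\rho(1-\rho)$, and testing with $\rho-1$, give

$$
0\le\rho\le R,\qquad\|\rho(t)-1\|_{L^2}\le e^{-t/2}\|\rho_0-1\|_{L^2}.\tag{1.3}
$$

By parabolic regularity, each derivative of $\rho$ is bounded for $t\ge\tau>0$ in terms of $\tau,\Omega,R$.

### 1.5. Boundary conditions

Let $n_x$ be the outer normal. On $\partial\Omega$ we impose $E\cdot n_x=0$ in both systems, $j\cdot n_x=0$ in (1.2), and in (1.1) the specular reflection

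$$f(t,x,v)=f(t,x,v-2(v\cdot n_x)n_x).$$

### 1.6. The equilibrium state and the macroscopic quantities

The equilibrium is $M(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$. We write $f=M(1+w)$, without assuming that $w$ is small. The spaces $L^s$, their norms $\|\cdot\|_s$ and the product $(\cdot,\cdot)$ refer to $M\,dv\,dx$. Put

$$
\Pi w=\int wM\,dv,\qquad Dw=\varepsilon^{-1}\nabla_vw,\qquad D^*G=\varepsilon^{-1}(v\cdot G-\nabla_v\cdot G).
$$

Let $H=\{w\in L^2:(w,1)=0\}$. For $w\in H$, let $\Phi[w]$ be the mean-zero Neumann solution of $-\Delta\Phi=\Pi w$, and let $E[w]=-\nabla\Phi[w]$. As in [5], we use the equivalent product

$$\langle w,z\rangle=(w,z)+(E[w],E[z])=(w,z+\Phi[z]),\qquad\|w\|^2=\langle w,w\rangle.$$

The system (1.1) becomes

$$
\partial_tw+Aw=D^*(E[w]w),\qquad Aw=\varepsilon^{-1}v\cdot\nabla_xw+D^*Dw-D^*E[w].\tag{1.4}
$$

Let $Jw(x,v)=w(x,-v)$ and $w_o=(w-Jw)/2$. The Gaussian Poincaré inequality gives

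$$\|w_o\|\le\|w-\Pi w\|\le\varepsilon\|Dw\|_2.\tag{1.5}$$

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero Neumann eigenvalues of $-\Delta$, with $L^2$-orthonormal eigenfunctions $\psi_i$. Weyl's law gives $\lambda_i\asymp i^{2/d}$. The macroscopic variables are

$$\pi w=\Big(\iint f\,\psi_i\,dv\,dx\Big)_{i\le N}\in\mathbb R^N,\qquad N=\#\{i:\lambda_i\le\varepsilon^{-2}\}.$$

We fix the exponents $r=d+2$, $p=d+3$ and $q=2p$. A *VPFP solution* is a solution of (1.4), in the sense of Section 2.1, that is locally bounded in time with values in $L^p$. A datum $w_0\in H$ is *admissible* if $0\le1+w_0\le R$, and we use the same word for its solution. Unless stated otherwise, $c,C,\varepsilon_0$ are positive and depend only on $\Omega$ and $R$, and $0<\varepsilon\le\varepsilon_0<1$.

### 1.7. Mathematical results on the diffusion limit and hydrodynamic manifolds

The diffusion limit was proved by Poupaud and Soler [6], Goudon [7], and El Ghani and Masmoudi [8], and in bounded domains by Wu, Lin and Liu [9]. Zhong [10] obtained the optimal rate near equilibrium, and Blaustein [11] obtained almost optimal rates for large data. These results compare $f$ with the limit model. Part I contains a version that we need as preparation.

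Exact hydrodynamic manifolds have mostly been found for linear equations and moment systems; see [3]. The closest nonlinear result that we know is due to Kogelbauer [12]. For a BGK equation with a density-dependent collision rate, he constructs a local forward invariant manifold and an exact closure around each global Maxwellian. He needs neither a global spectral gap nor a small Knudsen number. Our result requires small $\varepsilon$, but it covers large data, walls and the Coulomb force, and it includes tracking at the collisional rate. We know of no earlier result of this kind for large solutions of a nonlinear kinetic equation.

### 1.8. Existing methods for invariant manifolds

Truncation, invariant cones and exponential tracking come from the theory of inertial manifolds, where one assumes a spectral gap [13] or spatial averaging [14]. The moving level $\mu(t)$ is a kinetic counterpart of the Dirichlet quotient in backward uniqueness [15, 16]. Constantin, Foias, Kukavica and Majda [17] used such quotients to study invariant sets defined by backward growth.

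The indefinite form associated with $J$ was used for Kramers–Fokker–Planck operators by Hérau, Hitrik and Sjöstrand [18]. Solving an equation by duality from a Carleman estimate is classical [19].

### 1.9. Neural networks and macroscopic closures

Asymptotic-preserving networks [20, 21] approximate one kinetic solution. Learned closures [22, 23] instead seek one macroscopic law for many solutions. Their accuracy is limited by how well the present macroscopic state determines the future. For (1.1), our results show that this limitation is exponentially small after the initial layer.

### 1.10. Outline of the paper

Section 2 (Part I) compares the two systems and introduces the truncation. Section 3 develops the form $Q_\mu$. Section 4 (Part II) constructs the manifold, and Section 5 (Part III) proves tracking and optimality. Section 6 (Part IV) treats the limit of the closure and its DNN approximation. Section 7 concludes.

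## 2. Part I. On convergence of the VPFP solution to the PNP solution and a truncated system

### 2.1. The linear equation

Let $\mathcal V=\{y\in L^2:Dy\in L^2\}$, and let $\mathcal D$ be the set of specular functions in $C^1_c(\overline\Omega\times\mathbb R^d)$. Let $\mathcal W$ consist of those $y\in\mathcal V$ for which the functional $\psi\mapsto-(y,v\cdot\nabla_x\psi)$ on $\mathcal D$ extends to an element $Yy\in\mathcal V'$. Put $B=\varepsilon^{-1}Y+D^*D$. The following is the only kinetic result that we quote.

**Theorem 2.1** (Valentini, Theorem 2.11 of [24]). *For every $\mu>0$, the map $\mu+B:\mathcal W\to\mathcal V'$ is bijective.*

This is stated in [24] for $\varepsilon=1$ and $d\ge2$, and dilating $\Omega$ gives every $\varepsilon$. For $d=1$, reflect the interval to a circle and apply the Lax–Milgram lemma to each Fourier mode in $x$.

If $z\in\mathcal V$ annihilates $(\mu+B)\mathcal D$, then $Jz\in\mathcal W$ and $(\mu+B)Jz=0$, so $z=0$. Hence $\mathcal D$ is dense in $\mathcal W$ for the graph norm. By density, for $y,z\in\mathcal W$ and $\beta\in C^2$ with bounded $\beta''$,

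$$(Yy,z)=-(Yz,y),\qquad(Yy,\beta'(y))=0.\tag{2.1}$$

Thus $B$ generates a contraction semigroup on $L^2$, and its bounded perturbation $A$ generates a semigroup on $H$. For $y,z\in\mathcal W\cap H$,

$$\langle Ay,z\rangle=(Dy,Dz)+\varepsilon^{-1}(Yy,z)+(Dy,E[z])-(E[y],Dz).$$

The sum of the last three terms is antisymmetric, and it changes sign under $(y,z)\mapsto(Jy,Jz)$. Therefore

$$\langle Ay,y\rangle=\|Dy\|_2^2,\qquad A^*=JAJ.\tag{2.2}$$

For $F\in L^2_tH$ and $G\in L^2_tL^2$, solutions of $\partial_tw+Aw=F+D^*G$ satisfy

$$\tfrac12\tfrac d{dt}\|w\|^2+\|Dw\|_2^2=\langle F,w\rangle+(G,Dw).\tag{2.3}$$

Here a solution means the limit in $C_tL^2\cap L^2_t\mathcal V$ of classical semigroup solutions with regularized data. By (2.3), this limit exists and is unique. Differential inequalities are proved for classical solutions and pass to the limit in integrated form. The same conventions apply to $B$.

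If $\partial_tw+Bw=D^*G$ and $\beta$ is also convex, then (2.1) gives

$$\tfrac d{dt}(\beta(w),1)\le\tfrac14(\beta''(w),|G|^2).$$

Take $\beta''(w)=s(s-1)\min(|w|,k)^{s-2}$, use Hölder's inequality, and let $k\to\infty$. For $2\le s<\infty$ we get

$$\|w(t)\|_s^2\le\|w(0)\|_s^2+s\int_0^t\|G\|_s^2.\tag{2.4}$$

We record two further consequences. If $G=Ew$ with $E$ bounded, then nonnegativity is preserved; to see this, let $\beta''\uparrow\mathbf 1_{w<0}$. If $G=G(w)$ is Lipschitz in $L^2$ and $\|G(w)\|_s\le C\|w\|_s$, then Picard iteration gives

$$\|w(t)\|_s\le e^{C't}\|w(0)\|_s.\tag{2.5}$$

### 2.2. Comparison with the heat equation

**Lemma 2.2.** *Let $\partial_tw+Aw=D^*G$ on $[0,T]$, and put $Z=\|w(0)\|^2+\int_0^T\|G\|_2^2$. Let $\bar\sigma$ be the weak no-flux solution of*

$$\partial_t\bar\sigma-\Delta\bar\sigma+\bar\sigma=-\nabla\cdot\Pi G,\qquad\bar\sigma(0)=\Pi w(0).\tag{2.6}$$

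*Then, for $\varepsilon\le1$ and with $C=C(\Omega)$,*

$$\int_0^T\|w-\bar\sigma\|^2\le C\varepsilon^2Z,\qquad\sup_{[0,T]}\|w\|^2+\int_0^T\|w\|^2\le CZ.$$

*Proof.* Put

$$\sigma=\Pi w,\quad j=\Pi Dw=\varepsilon^{-1}\Pi(vw),\quad\Sigma=\Pi\big((v\otimes v-I)w\big),\quad\bar j=-\nabla\bar\sigma+E[\bar\sigma]+\Pi G.$$

The two energy estimates and (1.5) give

$$\sup\|w\|^2+\int_0^T\big(\|Dw\|_2^2+\|j\|_2^2+\varepsilon^{-2}\|\Sigma\|_2^2+\|\bar\sigma\|_{H^1}^2+\|\bar j\|_2^2\big)\le CZ.$$

Test the kinetic equation with $\psi(x)$ and with $\varepsilon v\cdot e(x)$, where $\psi,e\in H^1(\Omega)$ and $e\cdot n_x=0$. Both test functions lie in $\mathcal W$. We obtain

$$\tfrac d{dt}(\sigma,\psi)=(j,\nabla\psi),\tag{2.7}$$

$$(j-\bar j,e)=(\sigma-\bar\sigma,\nabla\cdot e)+(E[\sigma-\bar\sigma],e)+(\Sigma,\nabla e)-\varepsilon^2(\partial_tj,e).$$

The pair $(\bar\sigma,\bar j)$ also satisfies (2.7). So for $e=E[\sigma-\bar\sigma]$, the field $-\partial_te$ is the orthogonal projection of $j-\bar j$ onto gradients. After mollifying in time, we may use this $e$ as a test field. This gives

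$$\tfrac12\tfrac d{dt}\|e\|_2^2+\|\sigma-\bar\sigma\|_2^2+\|e\|_2^2=-(\Sigma,\nabla e)+\varepsilon^2\tfrac d{dt}(j,e)-\varepsilon^2(j,\partial_te).$$

We have $e(0)=0$, $\|\nabla e\|_2\le C\|\sigma-\bar\sigma\|_2$ and $\varepsilon^2|(j,e)|\le\varepsilon\|w\|\|e\|_2$. Integration and Young's inequality yield $\int_0^T\|\sigma-\bar\sigma\|^2\le C\varepsilon^2Z$. Both claims now follow from (1.5). ∎

### 2.3. The truncated system

Fix $\delta=\delta(\Omega)>0$ such that $\delta\|u\|_{2p/(p-1)}^2\le\frac12\|u\|_{H^1}^2$ for all $u\in H^1(\Omega)$. For a number $L>0$, to be chosen in Proposition 2.4, define

$$\mathcal K=\{z\in H:\|z\|_p\le L,\ \|(1+z)^-\|_p\le\delta\}.$$

Let $\mathcal K^\circ$ be defined by the corresponding strict inequalities. Let $P:H\to\mathcal K$ be the nearest-point projection in $L^2$. It is 1-Lipschitz in $L^2$, and $P0=0$.

Both constraints are strict at $0$. The Kuhn–Tucker theorem in $H\cap L^p$ therefore gives constants $\ell_0\in\mathbb R$ and $\ell_1,\ell_2\ge0$ such that $z=Pw$ satisfies

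$$z+\ell_1|z|^{p-2}z-\ell_2\big((1+z)^-\big)^{p-1}=w-\ell_0.$$

Hence $Pw=\Theta\circ w$ for a nondecreasing 1-Lipschitz function $\Theta$ that depends on $w$. Since $Pw$ has mean zero, it follows that

$$\|Pw\|_q\le2\|w\|_q,\qquad|\nabla P\sigma|^2\le\nabla P\sigma\cdot\nabla\sigma\quad\text{for }\sigma\in H\cap H^1(\Omega).\tag{2.8}$$

Choose $\varrho$ with $\|z\|\le\varrho-1$ on $\mathcal K$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\varrho]$ and to $0$ on $[2\varrho,\infty)$. The truncated system is

$$\partial_tw+Aw=D^*\mathcal G(w),\qquad\mathcal G(w)=\chi(\|w\|)\,E[Pw]\,Pw.\tag{2.9}$$

It agrees with (1.4) on $\mathcal K$. Elliptic regularity and the Sobolev inequality give

$$\|E[z]\|_\infty\le C\|z\|_r,\qquad\|E[z_1]z_2\|_2\le C\|z_1\|_2\|z_2\|_r.\tag{2.10}$$

Moreover, $\|Pw\|_r\le L^{1-\theta}\|w\|_2^\theta$ for some $\theta\in(0,1)$. Thus $a(w)=C\|w\|^\theta\mathbf 1_{\|w\|<2\varrho}$ is a bounded function for which

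$$\|\mathcal G(w_1)-\mathcal G(w_2)\|_2\le\big(a(w_1)+a(w_2)\big)\|w_1-w_2\|,\qquad\|\mathcal G(w)\|_q\le a(w)\|w\|_q.\tag{2.11}$$

In particular, (2.9) defines a global semiflow $S(t)$ on $H$.

**Lemma 2.3.** *There are $\varepsilon_0,\gamma,K,C>0$, depending only on $\Omega$ and $L$, such that for $\varepsilon\le\varepsilon_0$:*

1. $\|S(t)w_1-S(t)w_2\|\le Ce^{-\gamma t}\|w_1-w_2\|$ *for all $w_1,w_2\in H$;*
2. $\int_Ia(w(t))^2dt\le K$ *for every solution of (2.9) on any interval $I$;*
3. $\|S(t)w_0\|_q\le C(1+\|w_0\|_q)$ *whenever $\|w_0\|\le2\varrho$.*

*Proof.* Let $w$ solve (2.9). Apply Lemma 2.2 with $G=\mathcal G(w)$, and put $u=P\bar\sigma$. The functional

$$\mathcal E(\sigma)=\tfrac12\|\sigma\|_2^2-\tfrac12\|\sigma-P\sigma\|_2^2$$

is nonnegative and has gradient $P$. The chain rule for $\mathcal E(\bar\sigma)$ follows from (2.8) by mollification in time. Using (2.8), the inequality $(\bar\sigma,u)\ge\|u\|_2^2$ and (2.10), we get

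$$\tfrac d{dt}\mathcal E(\bar\sigma)\le-\|u\|_{H^1}^2+\chi(\|w\|)\,(E[u]u,\nabla u)+C\|w-\bar\sigma\|\,\|\nabla u\|_2.$$

Since $-u\le1+(1+u)^-$, the choice of $\delta$ gives

$$(E[u]u,\nabla u)=-\tfrac12\int_\Omega u^3\le\tfrac12\|u\|_2^2+\tfrac14\|u\|_{H^1}^2.$$

Consequently,

$$\int_0^T\|u\|_2^2\le2\|w(0)\|^2+C\varepsilon^2Z.$$

On the other hand, $\|G\|_2\le C\|Pw\|_2\le C\|u\|_2+C\|w-\bar\sigma\|$. Thus $Z\le C\|w(0)\|^2+C\varepsilon^2Z$. For small $\varepsilon$ we absorb the last term, and Lemma 2.2 yields

$$\sup_{t\ge0}\|w\|^2+\int_0^\infty\|w\|^2\le C\|w(0)\|^2.\tag{2.12}$$

This holds from any initial time. As in Datko's argument [25], it implies

$$t\|w(t)\|^2\le C\int_0^t\|w\|^2\le C\|w(0)\|^2.$$

The norm is therefore halved in a fixed time, which proves (1) for $w_2=0$.

If $\|w(t_0)\|<2\varrho$, then $a(w(t))\le Ce^{-\gamma\theta(t-t_0)}$ for $t\ge t_0$. Letting $t_0$ decrease to the infimum of such times proves (2).

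For a difference $w$ of two solutions, (2.3), (2.11) and (2) give $\sup\|w\|^2\le e^{4K}\|w(0)\|^2$, and hence $Z\le C\|w(0)\|^2$. So (2.12) holds for the difference, and (1) follows in the same way.

For (3), the norm $\|w\|_q$ is locally bounded by (2.5). By (2.10), (2.11) and interpolation between $L^2$ and $L^q$,

$$\|E[w]+\mathcal G(w)\|_q\le Ce^{-ct}(1+\|w\|_q).$$

Now use (2.4) and Grönwall's inequality. ∎

### 2.4. The truncation does not affect admissible solutions

**Proposition 2.4.** *There is $L=L(\Omega,R)$ such that, for small $\varepsilon$ and every admissible $w_0$, the function $w(t)=S(t)w_0$ satisfies*

$$1+w\ge0,\qquad\|w(t)\|_p\le L/4,\qquad\int_0^\infty\|w-(\rho-1)\|^2dt\le C\varepsilon^2.\tag{2.13}$$

*Here $\rho$ solves (1.2) with datum $1+\Pi w_0$. In particular, $w$ is the unique VPFP solution with datum $w_0$.*

*Proof.* Put $\sigma^0=\rho-1$. By (1.3) and (2.10), we have $\int_0^\infty\|E[\sigma^0]\|_\infty^2\le C_1(\Omega,R)$. Set

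$$L=4(1+R)|\Omega|^{1/p}e^{p(C_1+1)}.$$

Then $\sigma^0(t)\in\mathcal K$, so $\sigma^0$ solves (2.6) with $G=\mathcal G(\sigma^0)$. Let $\bar\sigma$ solve (2.6) with $G=\mathcal G(w)$. Their difference satisfies

$$\tfrac d{dt}\|\bar\sigma-\sigma^0\|_2^2+2\|\bar\sigma-\sigma^0\|_2^2\le C\big(a(w)+a(\sigma^0)\big)^2\big(\|w-\bar\sigma\|^2+\|\bar\sigma-\sigma^0\|_2^2\big).$$

The coefficient is bounded and integrable in time. Lemma 2.2 and Grönwall's inequality give the last estimate in (2.13).

By Lemma 2.3(3), $w$ is continuous in $L^p$. Let $T_*$ be its first exit time from $\mathcal K^\circ$. Before $T_*$,

$$(\partial_t+B)(1+w)=D^*\big(E[w](1+w)\big),$$

and hence $1+w\ge0$. Interpolation and exponential decay give

$$\int_0^{T_*}\|E[w-\sigma^0]\|_\infty^2\le C\int_0^\infty\|w-\sigma^0\|^{\theta}e^{-ct}dt\le C\varepsilon^\theta\le1$$

for small $\varepsilon$. Thus $\int_0^{T_*}\|E[w]\|_\infty^2\le2C_1+2$. Applying (2.4) to $1+w$ gives $\|w\|_p\le L/4$ before $T_*$. Therefore $T_*=\infty$. Uniqueness follows from (2.3) and (2.10). ∎

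From now on $L$ has this value.

## 3. Methodology: a cone inequality without a spectral gap

### 3.1. The quadratic form

For $\mu>0$ let $\mathcal R_\mu=\mu(\mu+A)^{-1}$. Given $w\in H$, write

$$y=\mathcal R_\mu w,\qquad\zeta=w-2y.$$

By (2.2), $\|Dy\|_2^2=\mu\langle w-y,y\rangle=\frac\mu4(\|w\|^2-\|\zeta\|^2)$. Likewise, $z=\mathcal R_\mu D^*G$ satisfies $\mu\|z\|^2+\|Dz\|_2^2=\mu(G,Dz)$. Hence

$$\|y\|,\|\zeta\|\le\|w\|,\qquad\|Dy\|_2\le\tfrac12\sqrt\mu\,\|w\|,\qquad\|\mathcal R_\mu D^*G\|\le\tfrac12\sqrt\mu\,\|G\|_2.\tag{3.1}$$

Define

$$Q_\mu(w)=-2\langle J\zeta,y\rangle-\|\zeta\|^2=-\langle J\zeta,w\rangle-2\|\zeta_o\|^2.\tag{3.2}$$

The two expressions agree because $\langle J\zeta,\zeta\rangle=\|\zeta\|^2-2\|\zeta_o\|^2$. We have $|Q_\mu(w)|\le3\|w\|^2$.

Let $\mathcal R^0_\mu=\mu(\mu+1-\Delta)^{-1}$ with the Neumann condition, and put $U_\mu=\mathcal R_\mu-\mathcal R_\mu^0\Pi$.

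**Lemma 3.1.** *There are $\kappa_0\in(0,\frac1{16}]$ and $\mu_*\ge1$, depending only on $\Omega$, such that for $\mu_*\le\mu\le\kappa_0\varepsilon^{-2}$:*

1. *$U_\mu$ has norm at most $\frac1{16}$ on $H$, and on $(H\cap L^s,\|\cdot\|_s)$ for $2\le s\le q$;*
2. *if $Q_\mu(w)\ge0$, then $\|w\|\le4\|\mathcal R_\mu w\|$ and $\|w\|\le C|\pi w|$.*

*Proof.* With $G=0$ in Lemma 2.2, we have $U_\mu w(0)=\mu\int_0^\infty e^{-\mu t}(w-\bar\sigma)\,dt$. Thus $\|U_\mu\|_{H\to H}\le C\varepsilon\sqrt\mu$. By (2.5), $U_\mu$ is uniformly bounded on $H\cap L^{2q}$ if $\mu_*$ is large. Precompose with the removal of the mean and apply the Riesz–Thorin theorem. This gives (1) for small $\kappa_0$.

If $Q_\mu(w)\ge0$, then $\|\zeta\|\le2\|y\|$ by (3.2), so $\|w\|\le4\|y\|$. On the modes $i>N$, the multiplier of $\mathcal R^0_\mu$ is at most $\varepsilon^2\mu\le\frac1{16}$. Therefore $\|y\|\le C|\pi w|+\frac18\|w\|$, which proves (2). ∎

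### 3.2. Monotonicity

**Proposition 3.2.** *Let $\partial_tw+Aw=F+D^*G$. Let $\mu(t)>0$ be locally Lipschitz, put $b=\mu'/\mu$, and assume that $0\le b\le\mu/13$ and $\varepsilon^2\mu\le\frac1{16}$. Then $Q=Q_{\mu(t)}(w(t))$ satisfies*

$$Q'+2\mu Q\ \ge\ \tfrac b4\|w\|^2+\|D\zeta\|_2^2-25\mu^{-1}\|F\|^2-5\|G\|_2^2.\tag{3.3}$$

*Proof.* First keep $\mu$ fixed, and put $\hat F=F+D^*G$. Since $Ay=\mu(y+\zeta)$,

$$y'+\mu y=-\mu\zeta+\mathcal R_\mu\hat F,\qquad\zeta'+A\zeta=\hat F-2\mathcal R_\mu\hat F.$$

By (2.2), $\mathcal R_\mu$ is symmetric for the form $\langle J\cdot,\cdot\rangle$. Hence $\langle J\zeta',y\rangle=\langle J\zeta,y'\rangle$, and

$$
\begin{aligned}
Q'+2\mu Q&=-4\langle J\zeta,y'+\mu y\rangle-2\langle\zeta'+\mu\zeta,\zeta\rangle\\
&=2\mu\|\zeta\|^2-8\mu\|\zeta_o\|^2+2\|D\zeta\|_2^2-2\langle\hat F,\zeta\rangle+8\langle\mathcal R_\mu\hat F,\zeta_o\rangle.
\end{aligned}
$$

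By (1.5), $8\mu\|\zeta_o\|^2\le\frac12\|D\zeta\|_2^2$. By (1.5) and (3.1), the last two terms are bounded in absolute value by $10\|F\|\|\zeta\|+3\|G\|_2\|D\zeta\|_2$. Young's inequality gives

$$Q'+2\mu Q\ge\mu\|\zeta\|^2+\|D\zeta\|_2^2-25\mu^{-1}\|F\|^2-5\|G\|_2^2.\tag{3.4}$$

Next keep $w$ fixed, and put $\mathcal C=1-2\mathcal R_\mu$. From $\mu\partial_\mu\mathcal R_\mu=\mathcal R_\mu-\mathcal R_\mu^2$ we get $\mu\partial_\mu\zeta=-\frac12(w-\mathcal C\zeta)$. The second expression in (3.2) gives

$$\mu\partial_\mu Q=\tfrac12\langle Jw,w\rangle-\tfrac12\langle J\zeta,\zeta\rangle+2\langle\zeta_o,w-\mathcal C\zeta\rangle.$$

We have $\|w_o\|\le\|\zeta\|+2\|y_o\|\le\|\zeta\|+\frac14\|w\|$. So the first term is at least $\frac38\|w\|^2-2\|\zeta\|^2$. Since $\mathcal C$ is a contraction, the last term is at least $-\frac18\|w\|^2-10\|\zeta\|^2$. Thus

$$\mu\partial_\mu Q\ge\tfrac14\|w\|^2-13\|\zeta\|^2.$$

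Multiply this by $b$ and add it to (3.4). ∎

We now fix the spectral level

$$\Lambda=\kappa\varepsilon^{-2},\qquad\kappa=\kappa_0e^{-80K}.$$

**Corollary 3.3.** *There is $C_*\ge\mu_*$ with the following property. Let $w_1,w_2$ solve (2.9) on $I=[0,\infty)$ or $I=\mathbb R$, and let $C_*\le\mu_0\le\Lambda$. Put*

$$\mu(t)=\mu_0\exp\Big(20\int_{\inf I}^t\big(a(w_1)+a(w_2)\big)^2\Big).$$

*Then $\mu_0\le\mu\le e^{80K}\mu_0\le\kappa_0\varepsilon^{-2}$, and $e^{2\int_0^t\mu}\,Q_{\mu(t)}(w_1-w_2)$ is nondecreasing.*

*Proof.* The bounds follow from Lemma 2.3(2). Since $a$ is bounded, $b\le\mu/13$ when $C_*$ is large. By (2.11), the first term on the right of (3.3) dominates the last one. ∎

We decrease $\varepsilon_0$ so that $\Lambda\ge C_*$.

### 3.3. The slow linear space

Call a function $g$ *slow* if $\int_{-\infty}^0e^{2\Lambda t}\|g(t)\|^2dt<\infty$. Let $X$ be the space of values at $t=0$ of slow solutions of $\partial_tg+Ag=0$ on $(-\infty,0]$.

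**Lemma 3.4.** *We have $\dim X\le N$. The space $X$ has a basis of eigenvectors of $A$ with eigenvalues in $(0,\Lambda)$, and*

$$\|\xi\|_q\le C\varepsilon^{-3d}\|\xi\|\qquad\text{for }\xi\in X.$$

*Proof.* Along a slow linear solution, $e^{2\Lambda t}Q_\Lambda(g(t))$ is nondecreasing and tends to zero along a sequence $t\to-\infty$. So $Q_\Lambda\ge0$ on $X$. By Lemma 3.1, $\pi$ is injective on $X$.

Time translation gives $e^{-tA}X=X$. As $X$ is finite-dimensional, $A$ acts on it and $\mathcal R_\Lambda X=X$. For $\xi=\mathcal R_\Lambda\xi'$ with $\xi'\in X$, the estimates (1.5), (3.1) and Lemma 3.1 give

$$\|\xi_o\|\le\tfrac12\varepsilon\sqrt\Lambda\,\|\xi'\|\le\tfrac12\|\xi\|.$$

Thus $\frac12\|\xi\|^2\le\langle J\xi,\xi\rangle\le\|\xi\|^2$ on $X$. The operator $A$ is symmetric for this product, so it has an orthonormal eigenbasis with real eigenvalues. They are less than $\Lambda$ by slowness, and positive by Lemma 2.2.

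An eigenvector $e\in X$ with eigenvalue $\lambda$ satisfies

$$e=(1+\lambda/\Lambda)\big(U_\Lambda e+\mathcal R^0_\Lambda\Pi e\big).$$

By elliptic regularity, $\mathcal R_\Lambda^0\Pi$ maps $L^s$ to $L^{s'}$ with norm at most $C\Lambda$, where $1/s'=\max(1/s-1/d,1/q)$. The Neumann series for $\big(1-(1+\lambda/\Lambda)U_\Lambda\big)^{-1}$ converges both in $H$ and in $H\cap L^{s'}$. Hence $\|e\|_{s'}\le C\Lambda\|e\|_s$.

Starting from $s=2$, at most $d$ steps give $\|e\|_q\le C\Lambda^d\|e\|$. Expansion in the eigenbasis then gives $\|\xi\|_q\le C\sqrt N\Lambda^d\|\xi\|$. ∎

## 4. Part II. On the hydrodynamic manifold and the exact closure

Our first main theorem provides the right side of the diagram.

**Theorem 4.1.** *For every $\varepsilon\le\varepsilon_0(\Omega,R)$ there are a set $\mathcal M_\varepsilon\subset H\cap L^p$ and a map $\Psi_\varepsilon:\mathbb R^N\to H$, with Lipschitz constant at most $C$, such that:*

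1. *$\mathcal M_\varepsilon$ is a topological manifold of dimension at most $N$, and it contains $0$. The VPFP solution with datum in $\mathcal M_\varepsilon$ is global and stays in $\mathcal M_\varepsilon$.*
2. *Every $g\in\mathcal M_\varepsilon$ satisfies $g=\Psi_\varepsilon(\pi g)$. Along a solution on $\mathcal M_\varepsilon$, the density modes $\alpha=\pi g$ solve the closed system*
$$\dot\alpha_i=\int_\Omega j_\varepsilon(\alpha)\cdot\nabla\psi_i\,dx\quad(i\le N),\qquad j_\varepsilon(\alpha)=\varepsilon^{-1}\Pi\big(v\Psi_\varepsilon(\alpha)\big).\tag{4.1}$$
3. *A homeomorphism from an open subset of $X$ onto $\mathcal M_\varepsilon$ conjugates the diagonalizable linear flow $e^{-tA}$ to the VPFP flow.*

**Remark 4.2.** The manifold is a Lipschitz graph over the subset $\pi\mathcal M_\varepsilon$ of $\mathbb R^N$. We do not claim that it is unique or differentiable, or that $1+g\ge0$ on it. For the solutions $g$ in Theorem 5.1, the negative part of $1+g$ is at most $Ce^{-ct/\varepsilon^2}$ in $L^2$.

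*Proof.* Let $\widetilde{\mathcal M}$ be the set of values at $t=0$ of slow solutions of (2.9) on $\mathbb R$. By time translation, it contains all values of such solutions.

*Step 1: the graph property.* Let $g_1,g_2$ be slow solutions, and apply Corollary 3.3 with $\mu_0=\Lambda$. For $t<0$, the monotone quantity is bounded in absolute value by $3e^{2\Lambda t}\|g_1-g_2\|^2$. This tends to zero along a sequence $t\to-\infty$. Hence $Q_{\mu(0)}(g_1(0)-g_2(0))\ge0$, and Lemma 3.1 gives

$$\|g_1(0)-g_2(0)\|\le C|\pi g_1(0)-\pi g_2(0)|.$$

By Kirszbraun's theorem, the map $\pi g\mapsto g$ on $\pi\widetilde{\mathcal M}$ extends to a $C$-Lipschitz map $\Psi_\varepsilon:\mathbb R^N\to H$. By (2.7), $\pi g$ solves (4.1) for every slow solution $g$. We also obtain

$$\|w-\Psi_\varepsilon(\pi w)\|\le C\operatorname{dist}(w,\widetilde{\mathcal M})\qquad\text{for all }w\in H.\tag{4.2}$$

*Step 2: the parametrization.* For $\xi\in X\setminus\{0\}$, the norm $\|e^{-tA}\xi\|$ is nonincreasing in $t$ and tends to infinity as $t\to-\infty$. While it is at least $2\varrho$, the function $e^{-tA}\xi$ solves (2.9). Let $g_\xi$ be its forward continuation by (2.9), and let $g_0=0$. These solutions are slow.

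Conversely, a nonzero slow solution tends to infinity as $t\to-\infty$, by Lemma 2.3(1). It therefore solves the linear equation near $-\infty$, so it is some $g_\xi$. Thus $W(\xi)=g_\xi(0)$ maps $X$ onto $\widetilde{\mathcal M}$, and

$$g_\xi(t)=W(e^{-tA}\xi),\qquad W(\xi)=\xi\quad\text{if }\|\xi\|\ge2\varrho.$$

Near a nonzero point, $W=S(T)e^{TA}$ for large $T$, so $W$ is continuous there. If $\|e^{TA}\xi\|<2\varrho$, then $\|W(\xi)\|\le Ce^{-\gamma T}$. So $W$ is also continuous at $0$.

If $W(\xi)=W(\xi')$, uniqueness for the Lipschitz system (4.1) gives $g_\xi=g_{\xi'}$ on $\mathbb R$, and so $\xi=\xi'$. Being continuous, injective and proper, $W$ is a homeomorphism onto $\widetilde{\mathcal M}$.

A nonzero point of $\widetilde{\mathcal M}$ either lies in $X$ or equals $S(t)\xi$ with $\xi\in X$ and $\|\xi\|=2\varrho$. Lemmas 3.4 and 2.3(3) give

$$\|g\|_q\le C\varepsilon^{-3d}(1+\|g\|)\qquad\text{on }\widetilde{\mathcal M}.\tag{4.3}$$

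*Step 3: removal of the truncation.* Define

$$\mathcal M_\varepsilon=\{g\in\widetilde{\mathcal M}:S(t)g\in\mathcal K^\circ\text{ for all }t\ge0\}.$$

This set is forward invariant and contains $0$, and its orbits are VPFP solutions. It remains to show that it is open in $\widetilde{\mathcal M}$.

By (4.3) and interpolation, the inclusion into $L^p$ is uniformly continuous on bounded subsets of $\widetilde{\mathcal M}$. So the forward orbit of $g\in\mathcal M_\varepsilon$, together with $0$, is an $L^p$-compact subset of $\mathcal K^\circ$. The set $\mathcal K^\circ$ is open in $H\cap L^p$. By Lemma 2.3(1), the orbits of nearby points of $\widetilde{\mathcal M}$ are uniformly close to this orbit in $H$, and hence in $L^p$. They also stay in $\mathcal K^\circ$. ∎

## 5. Part III. On convergence of VPFP solutions to solutions on the manifold

### 5.1. Statement of the results

Our second main theorem shows that the closed system describes every admissible solution.

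**Theorem 5.1.** *Let $\varepsilon\le\varepsilon_0(\Omega,R)$. Every admissible solution $w$ satisfies*

$$\|w(t)-\Psi_\varepsilon(\pi w(t))\|\le Ce^{-ct/\varepsilon^2}\qquad\text{for all }t\ge0.$$

*Moreover, with $t_\varepsilon=C\varepsilon^2|\log\varepsilon|$, there is a VPFP solution $g:[t_\varepsilon,\infty)\to\mathcal M_\varepsilon$ such that*

$$\|w(t)-g(t)\|\le Ce^{-ct/\varepsilon^2}\qquad\text{for all }t\ge t_\varepsilon.$$

**Theorem 5.2.** *For $\varepsilon\le\varepsilon_0(\Omega,R)$ we have $\dim\mathcal M_\varepsilon\ge c\varepsilon^{-d}$. Suppose further that maps $O$ and $\Psi$ and numbers $C',\omega>0$ satisfy*

$$\|w(t)-\Psi(O(w(t)))\|\le C'e^{-\omega t}$$

*for all admissible solutions and all $t\ge0$.*

1. *If $O(w)$ depends only on $\Pi w$, then $\omega\le2\varepsilon^{-2}$.*
2. *If $O:H\to\mathbb R^k$ is continuous, then $k+1\ge c\min(\omega,\varepsilon^{-2})^{d/2}$.*

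### 5.2. A right inverse with a concave weight

For a parameter $b_0\ge1$, put $b_1=\kappa e^{-4b_0-1}/26$ and

$$b(t)=\frac{b_0}{1+t^2}+\frac{b_1}{\varepsilon^2}\mathbf 1_{[0,\varepsilon^2]}(t),\qquad\mu(t)=\Lambda e^{-\int_{-\infty}^tb},\qquad\varphi(t)=\int_0^t\mu.$$

Then $26b_1\varepsilon^{-2}\le\mu\le\Lambda$. If $\varepsilon^2\le b_1/b_0$, then also $b\le\mu/13$. Define

$$\|z\|_*^2=\int_{\mathbb R}e^{2\varphi}\mu\|z\|^2dt,\qquad[F,G]^2=\int_{\mathbb R}\frac{e^{2\varphi}}b\big(\|F\|^2+\mu\|G\|_2^2\big)dt.$$

**Lemma 5.3.** *Let $\varepsilon^2\le b_1/b_0$. There is a linear map $\mathcal Z$, defined for $[F,G]<\infty$, such that $z=\mathcal Z(F,G)$ solves $\partial_tz+Az=F+D^*G$ on $\mathbb R$ and*

$$\|z\|_*^2\le300\,[F,G]^2,\qquad\sup_te^{\varphi(t)}\|z(t)\|\le C(b_0)\,[F,G].\tag{5.1}$$

*In particular, $z$ is slow.*

*Proof.* Let $\psi\in C_c^1(\mathbb R;D(A^*))$ and $h=-\psi'+A^*\psi$. By (2.2), $J\psi(-t)$ solves the forward equation with source $Jh(-t)$. Apply (3.3) with the increasing level $\mu(-t)$, multiply by $e^{-2\varphi(-t)}$, and integrate. After reversing time, we find

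$$\int e^{-2\varphi}\Big(\tfrac b4\|\psi\|^2+\|D\zeta\|_2^2\Big)\le25\int e^{-2\varphi}\mu^{-1}\|h\|^2,\qquad\zeta=(1-2\mathcal R_\mu)J\psi.$$

By (3.1), $\|D\psi\|_2^2\le2\|D\zeta\|_2^2+2\mu\|\psi\|^2$. Since $b\le\mu$, we obtain the Carleman estimate

$$\int e^{-2\varphi}b\big(\|\psi\|^2+\mu^{-1}\|D\psi\|_2^2\big)\le300\int e^{-2\varphi}\mu^{-1}\|h\|^2.$$

Thus the functional $h\mapsto\int\big(\langle F,\psi\rangle+(G,D\psi)\big)dt$ is well defined, with norm at most $\sqrt{300}\,[F,G]$ in $L^2(e^{-2\varphi}\mu^{-1}dt;H)$. Apply the Riesz theorem on the closure of the set of all such $h$. It represents the functional as $\int\langle z,h\rangle dt$, where $z$ is linear in $(F,G)$ and satisfies the first bound in (5.1).

This $z$ is a solution in the sense of Section 2.1. Indeed, on any half-line $(t_1,\infty)$ subtract such a solution with the same source. The difference $z_1$ satisfies $(\mathcal R_1z_1)'=-A\mathcal R_1z_1$ in $L^2_{\rm loc}H$. So $\mathcal R_1z_1$, and hence $z_1$, is an orbit of the semigroup.

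By (2.3), $\frac d{dt}\|z\|^2\le\varepsilon^{-2}\|z\|^2+\varepsilon^2\|F\|^2+\|G\|_2^2$. Averaging over the initial time gives

$$\|z(t)\|^2\le\int_{t-\varepsilon^2}^t\big(2\varepsilon^{-2}\|z\|^2+\varepsilon^2\|F\|^2+\|G\|_2^2\big).$$

On this interval $\varphi$ varies by at most $1$, and $b\le\mu\le\varepsilon^{-2}\le C(b_0)\mu$. This proves the second bound. Finally, $\varphi(t)\ge\Lambda t$ for $t<0$, so $z$ is slow. ∎

### 5.3. Tracking

**Proposition 5.4.** *If $\|w_0\|\le\varrho$, there is $\xi\in X$ such that $\|S(t)w_0-g_\xi(t)\|\le Ce^{-ct/\varepsilon^2}$ for all $t\ge0$.*

*Proof.* Let $w=S(t)w_0$ and $\eta(t)=\min\big(1,\max(0,t/\varepsilon^2)\big)$. We extend $\eta w$ by zero to $t<0$ and look for $g_\xi$ in the form $\eta w-z$. For $t>0$, let $z^\flat(t)$ be the projection of $z(t)$ onto the ball of radius $e^{-t}/t$ in $H$. For $\xi\in X$ put

$$
G_\xi(z)=\begin{cases}-\mathcal G(g_\xi),&t<0,\\ \eta\,\mathcal G(w)-\mathcal G(\eta w-z^\flat),&t>0.\end{cases}
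$$

*Step 1: a contraction for fixed $\xi$.* By Lemma 2.3(1) and the boundedness of $a$,

$$a(\eta w-z^\flat)\le C_2e^{-\gamma_1t}\qquad(t>0),$$

where $C_2,\gamma_1>0$ do not depend on $z$, $\varepsilon$ or $b_0$. We now fix

$$b_0=1+4800\,C_2^2\sup_{t\ge0}(1+t^2)e^{-2\gamma_1t}.$$

Then (2.11) gives

$$[0,G_\xi(z_1)-G_\xi(z_2)]^2\le\tfrac1{1200}\|z_1-z_2\|_*^2.$$

So $z\mapsto\mathcal Z(\eta'w,G_\xi(z))$ is a contraction for $\|\cdot\|_*$, with constant $\frac12$.

Since $b\ge b_1\varepsilon^{-2}$ on $[0,\varepsilon^2]$, we have $[\eta'w,0]\le C\|w_0\|$. The function $G_\xi(0)$ is bounded in $L^2$ and vanishes for $t>\varepsilon^2$. Hence

$$[0,G_\xi(0)]^2\le C\int_{-\infty}^{\varepsilon^2}e^{2\varphi}\mu\,(1+t^2)\,dt\le C.$$

By (5.1), the fixed point $z_\xi$ satisfies, uniformly in $\xi$,

$$\|z_\xi(t)\|\le Ce^{-ct/\varepsilon^2}\qquad(t\ge0).\tag{5.2}$$

For small $\varepsilon$, this implies $z_\xi^\flat=z_\xi$.

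For each $t$, the map $\xi\mapsto\mathcal G(g_\xi(t))$ is continuous, and it is uniformly bounded. Dominated convergence, the contraction estimate and (5.1) show that $\xi\mapsto z_\xi(0)$ is continuous.

*Step 2: the choice of $\xi$.* For $t<0$, the function $g_\xi+z_\xi$ is a slow solution of the homogeneous linear equation. Therefore

$$\Gamma(\xi)=W(\xi)+z_\xi(0)\in X.$$

The map $\xi\mapsto\xi-\Gamma(\xi)$ is continuous and bounded on the finite-dimensional space $X$. By Brouwer's theorem it has a fixed point, at which $\Gamma(\xi)=0$.

For this $\xi$, the function $\eta w-z_\xi$ equals $W(\xi)$ at $t=0$. By the definition of $G_\xi$, it solves (2.9) for $t>0$. Hence it equals $g_\xi$ for $t\ge0$, and

$$w-g_\xi=(1-\eta)w+z_\xi.$$

The claim follows from (5.2). ∎

*Proof of Theorem 5.1.* By Proposition 2.4, an admissible solution is $w=S(t)w_0$ with $\|w_0\|\le\varrho$. The first estimate follows from Proposition 5.4 and (4.2).

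Let $g=g_\xi$. By (4.3), Lemma 2.3(3) and interpolation,

$$\|w(t)-g(t)\|_p\le C\varepsilon^{-3d}e^{-ct/\varepsilon^2}<\min(\delta,L/2)\qquad(t\ge t_\varepsilon),$$

provided that the constant in $t_\varepsilon$ is large. Since $1+w\ge0$ and $\|w\|_p\le L/4$, we have $g(t)\in\mathcal K^\circ$ for all $t\ge t_\varepsilon$. Thus $g(t)\in\mathcal M_\varepsilon$ for these times. ∎

### 5.4. Optimality

*Proof of Theorem 5.2.* We begin with the dimension. Let $m=\dim X+1$. For $\sigma\in\operatorname{span}(\psi_1,\dots,\psi_m)$, put $w=e^{-tA}\sigma$ and $z=\mathcal Z(\eta'w,0)$. Then $z(0)$ belongs to $X$ and depends linearly on $\sigma$. So $z(0)=0$ for some $\sigma\ne0$. For this $\sigma$ we have $z=\eta w$ on $[0,\infty)$, and (5.1) gives

$$\int_0^\infty\|w\|^2\le C\varepsilon^2\|\sigma\|^2.$$

By Lemma 2.2, the same bound holds for $\bar\sigma=e^{-t(1-\Delta)}\sigma$. But $\int_0^\infty\|\bar\sigma\|^2\ge\|\sigma\|^2/(2+2\lambda_m)$. Hence $\lambda_m\ge c\varepsilon^{-2}$, and Weyl's law gives $\dim X\ge c\varepsilon^{-d}$.

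For (1), choose an admissible $w_0=w_0(|v|)$ with $(w_0,|v|^2-d)\ne0$. Its solution is $e^{-tD^*D}w_0$. It has the same density as the zero solution, and its component along $|v|^2-d$ decays exactly like $e^{-2t/\varepsilon^2}$. Applying the assumed estimate to both solutions gives $\omega\le2\varepsilon^{-2}$.

For (2), put $\mu_0=C_3\lambda_{k+1}$, where $C_3=C_3(\Omega,R)$ is so large that $\mu_0\ge C_*$ and $\mu_0\ge16(1+\lambda_{k+1})$. If $\mu_0>\Lambda$, the claim follows from Weyl's law. So assume that $\mu_0\le\Lambda$.

Take a sphere in $\operatorname{span}(\psi_1,\dots,\psi_{k+1})$, centered at $0$ and so small that its points are admissible. For $\sigma$ on this sphere, Lemma 3.1(1) gives $\|\mathcal R_{\mu_0}\sigma-\sigma\|\le\frac18\|\sigma\|$. Since $J\sigma=\sigma$, formula (3.2) yields $Q_{\mu_0}(\sigma)\ge\frac12\|\sigma\|^2$. Corollary 3.3 then gives

$$3\|S(t)\sigma-S(t)(-\sigma)\|^2\ge2\exp\big(-2e^{80K}\mu_0t\big)\|\sigma\|^2.$$

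For each $t$, the Borsuk–Ulam theorem provides a point $\sigma$ on the sphere with $O(S(t)\sigma)=O(S(t)(-\sigma))$. At this point the left side is at most $12C'^2e^{-2\omega t}$. Letting $t\to\infty$, we get $\omega\le C\lambda_{k+1}\le C(k+1)^{2/d}$. ∎

## 6. Part IV. On the diffusion limit of the exact closure and its DNN approximation

### 6.1. Convergence to the PNP flux

**Theorem 6.1.** *Let $\rho\in C^2(\overline\Omega)$ have mean one, with $0\le\rho\le R$ and $\nabla\rho\cdot n_x=0$. Put $E=E[\rho-1]$, $j=-\nabla\rho+\rho E$ and $\alpha=\pi(\rho-1)$. For $\varepsilon$ small, depending also on $\rho$,*

$$\|\Psi_\varepsilon(\alpha)-(\rho-1+\varepsilon v\cdot j)\|\le C_\rho\,\varepsilon^2|\log\varepsilon|,\qquad\|j_\varepsilon(\alpha)-j\|_2\le C_\rho\,\varepsilon|\log\varepsilon|.$$

*Proof.* Put $w^\sharp=\rho-1+\varepsilon v\cdot j$. This function is specular because $j\cdot n_x=0$, and it lies in $\mathcal K$ for small $\varepsilon$. For later use, we allow $\rho$ to depend on time. The terms of order $\varepsilon^{-1}$ cancel, and

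$$
\partial_tw^\sharp+Aw^\sharp-D^*\mathcal G(w^\sharp)=(\partial_t\rho+\nabla\cdot j)+\varepsilon D^*\big(\nabla_x(v\cdot j)-(v\cdot j)E+\varepsilon\partial_tj\big).\tag{6.1}
$$

For time-independent $\rho$, the right side is bounded in $H$ uniformly in $\varepsilon$. By (2.3) and (2.11), we get $\|S(t)w^\sharp-w^\sharp\|\le C_\rho t$ for $t\le1$. Proposition 5.4 gives

$$\operatorname{dist}(w^\sharp,\widetilde{\mathcal M})\le C_\rho t+Ce^{-ct/\varepsilon^2}.$$

Take $t=2c^{-1}\varepsilon^2|\log\varepsilon|$ and use (4.2), noting that $\pi w^\sharp=\alpha$. This proves the first estimate. The second follows by applying $\varepsilon^{-1}\Pi(v\,\cdot)$. ∎

### 6.2. On convergence of DNN solutions for all times

Fix a time step $\tau\in(0,1]$, and define the reduced step

$$\mathcal T_\varepsilon=\pi\circ S(\tau)\circ\Psi_\varepsilon:\mathbb R^N\to\mathbb R^N.$$

Its Lipschitz constant is at most $C$. Let $\mathbb B\subset\mathbb R^N$ be the closed ball of radius $\varrho$ centered at $0$.

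**Theorem 6.2.** *Suppose that $\mathcal T^{nn}$ and $\Psi^{nn}$ differ from $\mathcal T_\varepsilon$ and $\Psi_\varepsilon$ by at most $\nu$ on $\mathbb B$, and that $\nu+e^{-c\tau/\varepsilon^2}\le c\tau$. For an admissible solution $w$, set*

$$\alpha^1=\pi w(\tau),\qquad\alpha^{k+1}=\mathcal T^{nn}(\alpha^k).$$

*Then*

$$\sup_{k\ge1}\|w(k\tau)-\Psi^{nn}(\alpha^k)\|\le C\tau^{-1}\big(\nu+e^{-c\tau/\varepsilon^2}\big).\tag{6.2}$$

*If $\varepsilon$ is small depending also on $\tau$, the PNP solution $\rho$ with datum $1+\Pi w(0)$ satisfies*

$$\sup_{k\ge1}\|\rho(k\tau)-1-\Psi^{nn}(\alpha^k)\|\le C_\tau(\nu+\varepsilon).\tag{6.3}$$

*For every $\nu>0$, the accuracy $\nu$ is attained by $\tanh$ networks with one hidden layer, the output weights of $\Psi^{nn}$ being elements of $H$.*

**Remark 6.3.** One pair of networks serves all admissible solutions, and the only input is the density at one time. By Theorem 5.1, the data $(\pi w(t),\pi w(t+\tau))$ are samples of the Lipschitz map $\mathcal T_\varepsilon$, up to an error $Ce^{-ct/\varepsilon^2}$. We make no claim about the width of the networks or the convergence of a training algorithm.

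*Proof.* Put $u_k=\Psi_\varepsilon(\alpha^k)$ and $\bar\nu=\nu+e^{-c\tau/\varepsilon^2}$. Theorem 5.1 gives $\|u_1-w(\tau)\|\le C\bar\nu$.

Suppose that $\|u_i\|\le\varrho$ and $\alpha^i\in\mathbb B$ for all $i\le k$. By Proposition 5.4 and (4.2), for these $i$,

$$\|u_{i+1}-S(\tau)u_i\|\le C\nu+\|\Psi_\varepsilon(\pi S(\tau)u_i)-S(\tau)u_i\|\le C\bar\nu.$$

We sum these defects using Lemma 2.3(1). For $i\le k+1$,

$$\|u_i-w(i\tau)\|\le C\bar\nu\sum_{l\ge0}e^{-\gamma l\tau}\le C\bar\nu/\tau.$$

Also,

$$|\alpha^{k+1}-\pi w((k+1)\tau)|\le\nu+C\|u_k-w(k\tau)\|\le C\bar\nu/\tau.$$

We have $\|w\|\le\varrho-1$, and $C\bar\nu/\tau\le1$ if $c$ is small. So the induction closes, and (6.2) follows.

For (6.3), let $t\ge\tau$. By (2.13), there is $t_1\in[t-\tau/2,t]$ with $\|w(t_1)-(\rho(t_1)-1)\|\le C_\tau\varepsilon$. Form $w^\sharp$ from the PNP solution. On $[t_1,t]$ the first term on the right of (6.1) vanishes, and the second is $D^*G$ with $\|G\|_2\le C_\tau\varepsilon$. By (2.3), (2.11) and Grönwall's inequality, $\|w(t)-(\rho(t)-1)\|\le C_\tau\varepsilon$. Together with (6.2), this gives (6.3).

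Finally, $\Psi_\varepsilon(\mathbb B)$ is compact, so it lies within $\nu/2$ of a finite-dimensional subspace of $H$. Networks with one hidden layer and a continuous sigmoidal activation are dense in $C(\mathbb B)$ [26]. Applying this to each coordinate proves the last assertion. ∎

## 7. Conclusion

At a small positive Knudsen number, the VPFP system reduces to a closed system for finitely many density modes, and the only error is an initial layer. The reduction holds for large data in any smooth bounded domain. Its rate and its number of variables are optimal up to constants, and the PNP system is its leading term. A learned macroscopic model is therefore not confined to the algebraic accuracy of the diffusion limit.

Proposition 3.2 uses only dissipation, symmetry under velocity reversal, and the fact that the collision invariant is even in $v$. It may therefore apply to other kinetic models with a diffusive limit. The constant background is used mainly in the Lyapunov estimate for the truncated system. A variable background, higher regularity of the manifold, and bounds on the size of the networks remain open.
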